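# Coherence Functions with General Costs and Gromov Hyperbolicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherence function of Zhang, Dai and Jordan smooths the hinge loss at a temperature $\rho$ and places the misclassification cost in the margin. For two classes, its excess risk is at least $\rho$ times the Kullback–Leibler error of its probability estimate, however large the cost. We ask which cost matrices on many classes keep this property. For every cost matrix, the class probabilities are recovered as the stationary distribution of a Markov chain. For symmetric costs, the best constant in the inequality lies between $\rho e^{-\delta/\rho}$ and $2\rho e^{-\delta/\rho}$, where $\delta$ is the Gromov hyperbolicity of the cost. Both bounds are sharp, and neither involves the number of classes. Thus the binary inequality holds at all temperatures exactly for tree metrics. The proof rests on a sharp reverse Cauchy–Schwarz inequality under an approximate four-point condition. We also find the exponent for asymmetric costs, and show that for generic metrics no classification rule avoids it.

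## 1. Introduction

A common way to make a large-margin classifier cost-sensitive is to demand a larger margin against a more expensive error. The *coherence function* (Zhang, Dai and Jordan, 2012) smooths the resulting hinge loss by the maximum-entropy principle. Its attraction in binary problems is that it still estimates the class probability. The cost does no harm here: the excess risk controls the error of the estimate as well as it does for logistic regression at the same temperature.

The construction applies to any number of classes. Zhang et al. (2009) treated equal costs. With a general cost matrix it gives the softmax-margin loss of structured prediction (Gimpel and Smith, 2010; Pletscher et al., 2010; Hazan and Urtasun, 2010), for which the statistical findings are mostly negative. Mensch et al. (2019) remarked that it is unclear how to obtain probabilities from such a loss, and designed a different one. Mao et al. (2023) showed that predicting the label of largest score is inconsistent. At zero temperature, Nowak-Vila et al. (2022) showed that consistency requires every three labels to have a median, and that it holds for trees in which every vertex is a label.

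In this paper we ask: *for which costs does the coherence function remain as good a probability estimator as the logit loss, and how much is lost for the others?* We start from an identity that Zhang, Dai and Jordan note in passing. Their probability estimate equals $w_2/(w_1+w_2)$, where $w_1,w_2$ are the maximum-entropy weights. This is the stationary distribution of a two-state Markov chain. Their inequality $w_1+w_2\geq1$ says that the second eigenvalue of the chain is nonpositive.

With more classes the chain can have bottlenecks. We show that for symmetric costs the worst bottleneck is determined, within a factor of two, by four labels. The answer to our question is then given by Gromov's four-point constant $\delta$. Hierarchical costs lose nothing, and all other symmetric costs lose a factor of order $e^{\delta/\rho}$.

The main tool is a matrix inequality. Brändén and Huh (2020) proved that the entrywise exponential of a tree metric has one positive eigenvalue, and hence satisfies a reverse Cauchy–Schwarz inequality. Huang et al. (2025), building on work of Baker, Huh, Kummer and Lorscheid, relate such matrices to hyperbolic metrics through Gromov's tree approximation. On $m$ points that approximation has error of order $\delta\log m$, which would give us only a factor $m^{O(\delta/\rho)}$. We prove the inequality with its optimal constant, which does not depend on $m$. As a consequence, hyperbolicity can replace diameter in Hopf's (1963) upper bound on the second eigenvalue.

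Section 2 reviews the binary results and hyperbolicity. Section 3 states the main theorems, and Section 4 applies them to $\mathcal C$-learning. Section 5 gives examples and Section 6 concludes. The appendices contain the proofs.

## 2. Cost-Sensitive Large-Margin Classifiers

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,m\}$, where $m\ge2$, and let $\eta_i(\mathbf x)=\Pr(Y=i\mid X=\mathbf x)$. Predicting $j$ when the label is $i$ costs $u_{ij}\geq0$, with $u_{ii}=0$. We write $U=[u_{ij}]$ and $\bar u=\max u_{ij}$. The smallest expected cost of a measurable classifier is $\hat\Psi$. A prime denotes transposition.

### 2.1 The Binary Coherence Function

For two classes and cost $u$, the coherence function is $V(z)=\rho\log[1+e^{(u-z)/\rho}]$. Let $\triangle R(\eta,f)$ be the excess of $\eta V(f)+(1-\eta)V(-f)$ over its infimum in $f$. The maximum-entropy weights are $w_1=1/[1+e^{(f-u)/\rho}]$ and $w_2=1/[1+e^{-(f+u)/\rho}]$.

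**Proposition 1** (Zhang, Dai and Jordan, 2012, Section 3.3). *The score $f$ is optimal for the probability $\tilde\eta(f)=w_2/(w_1+w_2)$, and $\partial^2\triangle R/\partial\eta^2\geq\rho/[\eta(1-\eta)]$.*

Integrating twice gives
$$\triangle R(\eta,f)\geq\rho\,\mathrm{KL}(\eta\,\|\,\tilde\eta(f)),\tag{1}$$
with equality for the logit loss $u=0$. Those authors also show that an excess risk $\epsilon$ implies an excess error rate of at most $(2\epsilon/\rho)^{1/2}$.

### 2.2 Tree Metrics and Hyperbolicity

For symmetric $U$ and labels $i,j,k,l$, not necessarily distinct, put
$$t(ij,kl)=\tfrac12\big[u_{ij}+u_{kl}-\max\{u_{ik}+u_{jl},\;u_{il}+u_{jk}\}\big].$$
The *hyperbolicity* of $U$ is $\delta=\max t(ij,kl)\geq0$ (Gromov, 1987). We do not assume the triangle inequality.

We call $U$ a *tree metric* if the labels can be placed on a weighted tree so that $u_{ij}$ is the length of the path from $i$ to $j$. Labels may coincide, and vertices may be unlabelled. By the four-point theorem (Buneman, 1974), $U$ is a tree metric if and only if $\delta=0$.

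## 3. Coherence Functions for Cost Matrices

### 3.1 Definition

Let $f\in\mathbb R^m$ be a vector of scores. Maximizing $\sum_jw_j(u_{ij}+f_j-f_i)-\rho\sum_jw_j\log w_j$ over probability vectors $w$ gives the loss for label $i$:
$$V_i(f)=\rho\log\sum_j\exp\frac{u_{ij}+f_j-f_i}{\rho}.$$
Put $M_{ij}=e^{u_{ij}/\rho}$ and $v_j=e^{f_j/\rho}$. The maximizing weights are
$$w_{ij}=\frac{M_{ij}v_j}{(Mv)_i}.$$
They form a positive stochastic matrix $W=W(f)$, whose stationary distribution we denote by $\tilde\eta(f)$. For a probability vector $\eta$, let
$$R(\eta,f)=\sum_i\eta_iV_i(f),\qquad \hat R(\eta)=\inf_fR(\eta,f),\qquad\triangle R(\eta,f)=R(\eta,f)-\hat R(\eta).$$

**Proposition 2.** *For every cost matrix and every $\rho>0$, the following hold.*

(i) *$\triangle R(\eta,f)=0$ if and only if $\eta=\tilde\eta(f)$. Every positive $\eta$ has a unique minimizer with $\sum_j f_j=0$, and this minimizer is smooth in $\eta$.*

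(ii) *If $U$ is symmetric, then $W$ is reversible and $\tilde\eta_i(f)=v_i(Mv)_i/v'Mv$.*

(iii) *The excess risk is*
$$\triangle R(\eta,f)=\rho\sup_{h>0}\sum_i\eta_i\log\frac{h_i}{(Wh)_i}.\tag{2}$$

By (i), $\tilde\eta$ is the only link that recovers the class probabilities. The supremum in (2) is the rate function of Donsker and Varadhan (1975) for the chain $W$.

To measure how much of (1) survives, we let $\kappa(\rho)$ be the largest number such that
$$\triangle R(\eta,f)\geq\kappa(\rho)\,\rho\,\mathrm{KL}(\eta\,\|\,\tilde\eta(f))\quad\text{for all }\eta\text{ and }f.\tag{3}$$

### 3.2 Properties for Symmetric Costs

Our main result determines this number.

**Theorem 3.** *Let $U$ be symmetric with hyperbolicity $\delta$. For every $\rho>0$,*
$$\kappa(\rho)=\min_{a,b}\frac{a'Mb}{\sqrt{(a'Ma)(b'Mb)}},\tag{4}$$
*where $a,b$ range over nonzero nonnegative vectors, and*
$$e^{-\delta/\rho}\;\leq\;\kappa(\rho)\;\leq\;\min\{1,\;2e^{-\delta/\rho}\}.\tag{5}$$
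*In particular, (1) holds at all temperatures if and only if $U$ is a tree metric.*

Section 5.2 shows that neither coefficient of $e^{-\delta/\rho}$ can be improved. The lower bound comes from the following inequality.

**Theorem 4.** *Let $M$ be any symmetric matrix with positive entries such that*
$$M_{ij}M_{kl}\leq A\max\{M_{ik}M_{jl},\;M_{il}M_{jk}\}\quad\text{for all }i,j,k,l.$$
*Then $(a'Ma)(b'Mb)\leq A\,(a'Mb)^2$ for all nonnegative vectors $a,b$.*

The case $A=1$ is the result of Brändén and Huh (2020), which we do not use. Bounding the maximum by a sum gives the constant $2A$, which misses even that case. To reach $A$, we represent an extremal pair $a,b$ by Gram vectors and pair the labels by optimal transport. The upper bound in (5) extends the known fact that $e^{\delta/\rho}\le2$ whenever $M$ has one positive eigenvalue (see Huang et al., 2025, Proposition 3.1).

**Corollary 5.** *Let $U$ be symmetric. For every $f$, the second largest eigenvalue of $W(f)$ is at most $\tanh(\delta/2\rho)$. The two largest eigenvalues of $M$ satisfy $\lambda_2/\lambda_1\leq\tanh(\delta/2\rho)$.*

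Hopf's inequality gives $\tanh(\bar u/2\rho)$ here, and it bounds the moduli of the negative eigenvalues as well. Corollary 5 shows that the diameter $\bar u$ is needed only for those.

### 3.3 Properties for Asymmetric Costs

Without symmetry we need a substitute for $\delta$. Disjoint nonempty sets of labels $S,T$ form a *trap of depth $t>0$* if there are scores $(f_j)_{j\in S\cup T}$ such that
$$\max_{j\in S}(u_{ij}+f_j)\geq t+\max_{j\in T}(u_{ij}+f_j)\quad\text{for all }i\in S,$$
and the same scores satisfy this condition with $S$ and $T$ exchanged. In words, the cost-augmented prediction stays within each group by a margin $t$.

Let $\delta_*$ be the supremum of the depths of traps, or $0$ if there are none. By considering the group that does not contain a chosen largest score, we see that $\delta_*\le\bar u$.

**Theorem 6.** *For every cost matrix and every $\rho>0$,*
$$\frac{1}{4m^4}\,e^{-\delta_*/\rho}\leq\kappa(\rho)\leq m\,e^{-\delta_*/\rho}.$$

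Thus $-\rho\log\kappa(\rho)\to\delta_*$ as $\rho\to0$. Comparison with Theorem 3 shows that $\delta_*=\delta$ for symmetric costs.

### 3.4 Consistency in Cost-Sensitive Classification

For a measurable score function $f$, let $\triangle R_f=\mathbb E\,\triangle R(\eta(X),f(X))$. We predict the label $j$ that minimizes $\sum_i\tilde\eta_i(f(\mathbf x))u_{ij}$, taking the first in a tie. Let $\Psi_f$ be the expected cost of this rule. For a metric $U$, write $(i|j)_c=\frac12(u_{ic}+u_{jc}-u_{ij})$.

**Theorem 7.** (i) *For every cost matrix,*
$$\Psi_f-\hat\Psi\leq\bar u\,\kappa(\rho)^{-1/2}\,(2\triangle R_f/\rho)^{1/2}.$$

(ii) *Let $U$ be a metric, suppose $t=t(ij,kl)>0$, and put $s=\min_c\max\{(i|j)_c,(k|l)_c\}$. For every $\rho>0$ there are a score vector $f$ and distributions $\mu,\nu$ such that*
$$\max\{\triangle R(\mu,f),\triangle R(\nu,f)\}\leq2\rho e^{-t/\rho},$$
*while every label has excess expected cost at least $s$ under $\mu$ or under $\nu$.*

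For a tree metric with $\bar u=1$, part (i) is exactly the binary bound $(2\epsilon/\rho)^{1/2}$, whatever the size of the tree.

Now suppose that $\delta>0$ and that all triangle inequalities among distinct labels are strict. Then $s>0$ for a quadruple attaining $\delta$. By (ii), *any* map from scores to labels whose excess cost is always at most $C(2\triangle R_f/\rho)^{1/2}$ must have $C\geq\frac s2e^{\delta/2\rho}$. Our rule achieves $C=\bar ue^{\delta/2\rho}$, so its dependence on the temperature is optimal.

## 4. $\mathcal C$-Learning

### 4.1 The Kernel Method

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $K$ be a universal kernel with $K(\mathbf x,\mathbf x)\le1$. Write $\|f\|^2=\sum_j\|f_j\|_{\mathcal H_K}^2$. Given $n$ independent observations, let $\hat f_n$ minimize
$$\frac1n\sum_{r=1}^nV_{y_r}(f(\mathbf x_r))+\frac{\gamma_n}2\|f\|^2.$$
The approximation error is $\mathcal A(\gamma)=\inf_f\{\triangle R_f+\frac\gamma2\|f\|^2\}$.

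**Proposition 8.** *For every cost matrix,*
$$\mathbb E\,\mathrm{KL}\big(\eta(X)\,\|\,\tilde\eta(\hat f_n(X))\big)\leq\frac{1}{\rho\,\kappa(\rho)}\Big[\mathcal A(\gamma_n)+\frac8{n\gamma_n}\Big].$$
*If $\rho$ is fixed, $\gamma_n\to0$ and $n\gamma_n\to\infty$, then for every distribution the right side tends to zero and $\mathbb E\Psi_{\hat f_n}\to\hat\Psi$.*

The inconsistency found by Mao et al. (2023) can therefore be removed by changing only the prediction rule.

### 4.2 Cooling Schedules

To approach the hinge loss, one lowers the temperature as the excess risk falls. The next result says how fast this can be done.

**Proposition 9.** *Fix $U$ and positive sequences $\rho_n,\epsilon_n$. At temperature $\rho_n$, the quantity*
$$\sup\{\|\eta-\tilde\eta(f)\|_1:\ \triangle R(\eta,f)\leq\epsilon_n\}$$
*tends to zero if and only if $\epsilon_ne^{\delta_*/\rho_n}/\rho_n\to0$.*

Suppose that $\epsilon_n=n^{-\alpha}$ with $\alpha>0$. A tree metric permits any $\rho_n\gg n^{-\alpha}$. Every other symmetric cost permits at most logarithmic cooling, and $\rho_n=c/\log n$ works exactly when $c>\delta/\alpha$. Hyperbolicity here plays the part of the critical depth in Hajek's (1988) theorem on simulated annealing.

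## 5. Examples

### 5.1 Common Costs

The 0–1 cost is the metric on the leaves of a star. The ordinal cost $|i-j|$ and path lengths in a taxonomy are also tree metrics. All of them have $\kappa\equiv1$.

Consider next the Hamming cost on $\{0,1\}^L$, with one free score per string. For four strings, let $n_1,n_2,n_3$ count the coordinates that split them as $ij|kl$, $ik|jl$ and $il|jk$. Then $t(ij,kl)=\min\{n_2,n_3\}-n_1$, so $\delta=\lfloor L/2\rfloor$. Hence $\kappa$ stays bounded away from zero exactly when $\rho$ grows at least linearly in $L$.

For $L=5r$, take $n_1=r$ and $n_2=n_3=2r$. Then $t=r$, and $(i|j)_c+(k|l)_c\ge r$ for every string $c$. With $L=100$ and $\rho=1$, Theorem 7 shows that every prediction rule can lose ten bits relative to the Bayes rule while $\triangle R<5\times10^{-9}$.

### 5.2 Sharpness of the Constants

Take two groups of $N\geq2$ labels, with cost $2$ within a group and $1$ between groups. Then $\delta=1$. Using the indicators of the groups in (4) gives $\kappa(\rho)\leq\frac N{N-1}e^{-\delta/\rho}$. The lower bound in (5) is therefore sharp.

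For the upper bound, let $M$ be the circulant matrix with first row $(1,z,2z-1,z)$, where $z>1$. Its eigenvalues are $4z$, $0$ and $2-2z$ (twice). A ratio below one in (4) would make $M$ positive definite on a plane, so $\kappa=1$. On the other hand, $e^{\delta/\rho}\geq(2z-1)/z$, which tends to $2$.

## 6. Conclusions

We have shown that the coherence function estimates class probabilities for every cost matrix, and we have determined the price of putting costs in the margin. For symmetric costs it is $e^{\delta/\rho}$ within a sharp factor of two. For asymmetric costs the exponent is the depth of the deepest trap, and we have not optimized the factors polynomial in $m$. Our negative results are worst-case statements over distributions and unrestricted scores, so a restricted model may do better.

## Appendix A. The Proof of Proposition 2

The gradient of $R(\eta,\cdot)$ is $W'\eta-\eta$. Its Hessian in a direction $\psi$ is $\rho^{-1}\sum_i\eta_i\mathrm{Var}_{j\sim w_{i\cdot}}(\psi_j)$, which is positive unless $\psi$ is constant. Hence $f$ is a minimizer exactly when $\eta$ is stationary for $W(f)$.

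We also have $R(\eta,f)\geq(\min_i\eta_i)(\max_j f_j-\min_j f_j)$. For positive $\eta$, a unique minimizer with $\sum_jf_j=0$ therefore exists. It is smooth by the implicit function theorem. This proves (i).

For the vector in (ii), $\tilde\eta_iw_{ij}=v_iM_{ij}v_j/v'Mv$ is symmetric, so detailed balance holds.

For $h>0$, direct substitution gives
$$V_i(f)-V_i(f+\rho\log h)=\rho\log\frac{h_i}{(Wh)_i},\tag{6}$$
which proves (iii). ∎

## Appendix B. The Proof of Theorem 4

The ratio $(a'Ma)(b'Mb)/(a'Mb)^2$ is continuous and invariant under rescaling $a$ or $b$. It therefore attains a maximum $F$ over nonzero nonnegative vectors. We must show that $F\leq A$.

Fix a maximizing pair $a,b$, with supports $S,T$. We treat $S$ and $T$ as separate index sets even if they overlap. Put $\alpha=a'Ma$, $\beta=b'Mb$ and $\gamma=a'Mb$, so that $F=\alpha\beta/\gamma^2$.

First, stationarity on the supports gives
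$$\frac{(Ma)_i}\alpha=\frac{(Mb)_i}\gamma=:\sigma_i\quad(i\in S),\qquad\frac{(Mb)_k}\beta=\frac{(Ma)_k}\gamma=:\tau_k\quad(k\in T).$$
Thus $\mu_i=a_i\sigma_i$ and $\nu_k=b_k\tau_k$ are positive probability vectors on $S$ and $T$. For $i,j\in S$ and $k,l\in T$, define
$$P_{ij}=\frac{M_{ij}}{\alpha\sigma_i\sigma_j},\qquad Q_{kl}=\frac{M_{kl}}{\beta\tau_k\tau_l},\qquad N_{ik}=\frac{M_{ik}}{\gamma\sigma_i\tau_k}.$$
Each of $P\mu$, $Q\nu$, $N\nu$ and $N'\mu$ is a vector of ones. Maximality says that $(p'Pp)(q'Qq)\leq(p'Nq)^2$ for all nonnegative $p\in\mathbb R^S$ and $q\in\mathbb R^T$.

Second, take $p=\mu+\varepsilon y$ and $q=\nu-\varepsilon z$, where $y$ and $z$ each sum to zero. For small $\varepsilon$ we obtain
$$(1+\varepsilon^2y'Py)(1+\varepsilon^2z'Qz)\leq(1-\varepsilon^2y'Nz)^2,$$
and so $y'Py+z'Qz+2y'Nz\leq0$. The quadratic form of
$$G=\mathbf 1\mathbf 1'-\begin{pmatrix}P&N\\N'&Q\end{pmatrix}$$
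is thus nonnegative on all such pairs $(y,z)$. Moreover, $G$ annihilates $(\mu,0)$ and $(0,\nu)$, which together with those pairs span the whole space. Hence $G$ is positive semidefinite. Writing it as a Gram matrix gives Euclidean vectors $\xi_i,\zeta_k$ with
$$P_{ij}=1-\xi_i'\xi_j,\quad Q_{kl}=1-\zeta_k'\zeta_l,\quad N_{ik}=1-\xi_i'\zeta_k,\quad\sum_i\mu_i\xi_i=\sum_k\nu_k\zeta_k=0.$$

Third, let $\omega$ be a coupling of $\mu$ and $\nu$ that minimizes $\sum\omega_{ik}\log M_{ik}$. If $(i,k)$ and $(j,l)$ are in its support, then $M_{ik}M_{jl}\leq M_{il}M_{jk}$. Otherwise, moving mass from these pairs to $(i,l)$ and $(j,k)$ would lower the objective. For such pairs the hypothesis becomes $M_{ij}M_{kl}\le AM_{il}M_{jk}$, that is,
$$F\,P_{ij}Q_{kl}\leq A\,N_{il}N_{jk}.\tag{7}$$

Finally, draw $(i,k)$ and $(j,l)$ independently from $\omega$, and put $C=\mathbb E\,\xi_i\zeta_k'$. The terms with a single inner product have mean zero, by independence and centering. Therefore
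$$\mathbb E\,P_{ij}Q_{kl}=1+\operatorname{tr}(CC'),\qquad\mathbb E\,N_{il}N_{jk}=1+\operatorname{tr}(C^2)\leq1+\operatorname{tr}(CC').$$
Taking expectations in (7) gives $F\leq A$. ∎

## Appendix C. The Proofs of Theorem 3 and Corollary 5

Once $f$ is fixed, inner products, norms, means and variances refer to $L^2(\tilde\eta(f))$. We first establish three lemmas. The first two do not need symmetry. Lemma 10 passes from spectral bounds at all scores to an entropy inequality, a principle also used by Anari et al. (2022).

**Lemma 10.** *Let $0<g\le1$. If $\langle\psi,(I-W(f))\psi\rangle\geq g\,\mathrm{Var}(\psi)$ for all $f$ and $\psi$, then $\kappa(\rho)\geq g/(2-g)$.*

*Proof.* Put $c=g/(2-g)$. Fix $f$, let $\eta=\tilde\eta(f)$, and let $\phi$ have mean zero. Let $\psi$ be the mean-zero solution of $(I-W)\psi=\phi$. From $g\|\psi\|^2\leq\langle\psi,\phi\rangle\leq\|\psi\|\|\phi\|$ we get $\langle\psi,\phi\rangle\le\|\phi\|^2/g$. Hence
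$$\|\psi\|^2-\|W\psi\|^2=2\langle\psi,\phi\rangle-\|\phi\|^2\leq\|\phi\|^2/c.$$
Apply (2) to $\eta^\varepsilon_i=\eta_i(1+\varepsilon\phi_i)$ with $h=1+c\varepsilon\psi$. This gives
$$\frac{\triangle R(\eta^\varepsilon,f)}\rho\geq\varepsilon^2\Big[c\|\phi\|^2-\frac{c^2}2\big(\|\psi\|^2-\|W\psi\|^2\big)\Big]+O(\varepsilon^3)\geq\frac{c\varepsilon^2}2\|\phi\|^2+O(\varepsilon^3).$$
Also, $\mathrm{KL}(\eta^\varepsilon\|\eta)=\frac{\varepsilon^2}2\|\phi\|^2+O(\varepsilon^3)$.

By Proposition 2, $\hat R$ is smooth on the open simplex and $R(\cdot,f)$ is its tangent plane at $\eta$. So $\triangle R(\cdot,f)$ is the Bregman divergence of $-\hat R$ at $\eta$. The two expansions show that the function $-\hat R(\eta)-c\rho\sum_i\eta_i\log\eta_i$ has a nonnegative Hessian throughout the open simplex. Its Bregman divergence is then nonnegative, which is (3) with constant $c$ for positive distributions.

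For a boundary point $\mu$, convexity gives $\triangle R(\mu,f)\geq\triangle R((1-\varepsilon)\mu+\varepsilon\tilde\eta(f),f)$. Apply the interior bound and let $\varepsilon\to0$. ∎

**Lemma 11.** *Let $e_1$ be the point mass at label 1. For each $w\in(0,1)$ there is an $f$ with $\triangle R(e_1,f)=-\rho\log w$ and $\tilde\eta_1(f)\leq1/(2-w)$. Consequently $\kappa(\rho)\leq1$.*

*Proof.* Choose $f$ with $w_{11}=w$. We have $V_1=-\rho\log w_{11}$ and $\hat R(e_1)=0$. Stationarity gives $\tilde\eta_1(1-w)\leq1-\tilde\eta_1$. Thus $\kappa\leq-\log w/\log(2-w)$, which tends to $1$ as $w\to1$. ∎

**Lemma 12.** *Let $U$ be symmetric and $t=t(ij,kl)$. There are four numbers $g_i,g_j,g_k,g_l$, one for each position in the quadruple, such that $g_i+g_j=-u_{ij}$, $g_k+g_l=-u_{kl}$, and $g_p+g_q+u_{pq}\leq-t$ for $p\in\{i,j\}$ and $q\in\{k,l\}$.*

*Proof.* Impose the two sums together with
$$g_i-g_j=\tfrac12(u_{jk}+u_{jl}-u_{ik}-u_{il}),\qquad g_k-g_l=\tfrac12(u_{il}+u_{jl}-u_{ik}-u_{jk}).$$
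Then $g_p+g_q+u_{pq}$ takes the same value at $(i,k)$ and $(j,l)$. The two values add to $u_{ik}+u_{jl}-u_{ij}-u_{kl}\le-2t$. The same argument applies to $(i,l)$ and $(j,k)$. ∎

We now prove the theorem. Let $\theta\in(0,1]$ denote the right side of (4).

First, we show that the second largest eigenvalue $\lambda$ of $W(f)$ satisfies
$$\lambda\leq\frac{1-\theta}{1+\theta}.\tag{8}$$
Assume $\lambda>0$. Let $\phi$ be an eigenfunction. It has mean zero, so its positive and negative parts $\phi_+,\phi_-$ are both nonzero. Put
$$r=\frac{\|\phi_-\|}{\|\phi_+\|},\qquad c=\frac{\langle\phi_+,W\phi_-\rangle}{\|\phi_+\|\,\|\phi_-\|}.$$
Since $W\phi=\lambda\phi$, the compression of $W$ to the orthonormal pair $\phi_\pm/\|\phi_\pm\|$ is
$$\begin{pmatrix}\lambda+cr&c\\c&\lambda+c/r\end{pmatrix}.$$
Its larger eigenvalue $\lambda+c(r+1/r)$ is at most one, so $c\leq(1-\lambda)/2$. Applying the definition of $\theta$ to the entrywise products $v\phi_+$ and $v\phi_-$ gives
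$$c\geq\theta\sqrt{(\lambda+cr)(\lambda+c/r)}\geq\theta(\lambda+c).$$
Thus $\theta\lambda\leq(1-\theta)(1-\lambda)/2$, which is (8). Lemma 10 with $g=2\theta/(1+\theta)$ now yields $\kappa\geq\theta$.

Second, we show that $\kappa\leq\theta$. By Lemma 11 we may assume $\theta<1$. Take positive vectors $a,b$ with $a'Ma=b'Mb=1$ and $a'Mb=\theta_1<1$. Choose $f$ so that $v=a+b$. The function $\phi=(a-b)/v$ has mean zero, $\|\phi\|\leq1$, and $\langle\phi,W\phi\rangle=(1-\theta_1)/(1+\theta_1)$. Hence $\lambda\geq(1-\theta_1)/(1+\theta_1)$.

Let $\psi$ be a unit eigenfunction for $\lambda$. Put $h=1+\varepsilon\psi$, $\eta=\tilde\eta(f)$ and $\eta^\varepsilon=\tilde\eta(f+\rho\log h)$. By Proposition 2(ii),
$$\eta^\varepsilon_i=\eta_i\,\frac{(1+\varepsilon\psi_i)(1+\lambda\varepsilon\psi_i)}{1+\lambda\varepsilon^2}.$$
Since $f+\rho\log h$ is optimal for $\eta^\varepsilon$, (6) gives $\triangle R(\eta^\varepsilon,f)=\frac\rho2(1-\lambda^2)\varepsilon^2+O(\varepsilon^3)$. Also, $\mathrm{KL}(\eta^\varepsilon\|\eta)=\frac12(1+\lambda)^2\varepsilon^2+O(\varepsilon^3)$. Therefore $\kappa\leq(1-\lambda)/(1+\lambda)\leq\theta_1$. By continuity $\theta_1$ can be arbitrarily close to $\theta$, and (4) follows.

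Third, Theorem 4 applies with $A=e^{2\delta/\rho}$ and gives $\theta\geq e^{-\delta/\rho}$. For the other direction, apply Lemma 12 to a quadruple attaining $\delta$, and set
$$a=e^{g_i/\rho}e_i+e^{g_j/\rho}e_j,\qquad b=e^{g_k/\rho}e_k+e^{g_l/\rho}e_l.$$
Then $a'Ma\geq2$, $b'Mb\geq2$ and $a'Mb\leq4e^{-\delta/\rho}$. This proves (5). The statement about trees follows, because (5) gives $\kappa\equiv1$ if $\delta=0$, and $\kappa(\rho)\to0$ as $\rho\to0$ otherwise.

Finally, (8) and $\theta\geq e^{-\delta/\rho}$ give the first claim of Corollary 5. If $v$ is the Perron vector of $M$, then $W$ is similar to $M/\lambda_1$, which gives the second. ∎

## Appendix D. The Proof of Theorem 6

**Lemma 13.** *If $S,T$ form a trap of depth $t$, then there are $f\in\mathbb R^m$ and distributions $\mu$ on $S$ and $\nu$ on $T$ with*
$$\triangle R(\mu,f)\leq\rho|T|e^{-t/\rho},\qquad\triangle R(\nu,f)\leq\rho|S|e^{-t/\rho}.$$

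*Proof.* Extend the scores of the trap by the value $-B$ outside $S\cup T$. Write $w_i(S)=\sum_{j\in S}w_{ij}$. For $i\in S$, the limit of $1/w_i(S)$ as $B\to\infty$ is at most $1+|T|e^{-t/\rho}$. Since $\log(1+y)<y$ for $y>0$, a large finite $B$ gives $-\log w_i(S)\leq|T|e^{-t/\rho}$ for all $i\in S$, and the corresponding bound on $T$.

Let $\mu$ be stationary for the stochastic matrix $W^S=[w_{ij}/w_i(S)]_{i,j\in S}$. For $h>0$, Jensen's inequality gives
$$\sum_i\mu_i\log(Wh)_i\geq\sum_i\mu_i\log\big[w_i(S)(W^Sh)_i\big]\geq-|T|e^{-t/\rho}+\sum_i\mu_i\log h_i.$$
Now use (2). The argument for $T$ is the same. ∎

If $\delta_*=0$, the upper bound follows from Lemma 11. Otherwise, for the distributions in Lemma 13,
$$\mathrm{KL}(\mu\|\tilde\eta)+\mathrm{KL}(\nu\|\tilde\eta)\geq-\log[\tilde\eta(S)\tilde\eta(T)]\geq\log4>1.$$
Hence $\kappa\leq me^{-t/\rho}$, and we let $t\to\delta_*$.

For the lower bound, fix $f$, and put $\Pi_{ij}=\tilde\eta_iw_{ij}$ and $c=e^{-\delta_*/\rho}/(2m^3)$. Let $D$ be a nonempty set of labels with $p=\tilde\eta(D)\leq\frac12$. By stationarity, the flows $\Pi(D,D^c)$ and $\Pi(D^c,D)$ have a common value $q$. We claim that
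$$q\geq cp.\tag{9}$$

We may assume $q\leq p/(2m)$. The matrix $\Pi$ is a circulation. Repeatedly subtracting a simple directed cycle until an entry vanishes writes it as a weighted sum of at most $m^2$ cycles, with loops allowed. The cycles meeting both $D$ and $D^c$ have total weight at most $q$. They contribute at most $mq\leq p/2$ to the mass of either side. Hence some cycle with vertex set $S\subseteq D$ has weight at least $p/(2m^3)$, and some cycle with vertex set $T\subseteq D^c$ has weight at least $(1-p)/(2m^3)$.

Within each row, $\Pi_{ij}$ is proportional to $e^{(u_{ij}+f_j)/\rho}$. Divide the columns in $S$ by $\sqrt p$ and those in $T$ by $\sqrt{1-p}$, which amounts to a change of scores. Each row in $S$ now has an entry in $S$ of at least $\sqrt p/(2m^3)$, while its entries in $T$ are at most $q/\sqrt{1-p}$. The corresponding bounds for rows in $T$ have the same ratio. If this ratio exceeds one, we have found a trap. In either case
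$$\frac{\sqrt{p(1-p)}}{2m^3q}\leq e^{\delta_*/\rho},$$
which implies (9).

Now let $\psi$ be any function, shifted to have median zero. Its level sets give $\psi=\sum_r\pm d_r\mathbf 1_{D_r}$ with fewer than $m$ terms, where $d_r>0$, $\tilde\eta(D_r)\leq\frac12$, and $|\psi_i-\psi_j|=\sum_rd_r|\mathbf 1_{D_r}(i)-\mathbf 1_{D_r}(j)|$. By (9) and the Cauchy–Schwarz inequality,
$$\langle\psi,(I-W)\psi\rangle=\frac12\sum_{i,j}\Pi_{ij}(\psi_i-\psi_j)^2\geq c\sum_rd_r^2\,\tilde\eta(D_r)\geq\frac cm\mathrm{Var}(\psi).$$
Lemma 10 gives $\kappa\geq c/(2m)$. ∎

## Appendix E. The Proof of Theorem 7

Let $j$ be the predicted label and $j_*$ a Bayes label. Since $j$ is optimal under $\tilde\eta$,
$$\sum_i\eta_i(u_{ij}-u_{ij_*})\leq\sum_i(\eta_i-\tilde\eta_i)(u_{ij}-u_{ij_*})\leq\bar u\|\eta-\tilde\eta\|_1.$$
Part (i) follows from Pinsker's inequality $\|\eta-\tilde\eta\|_1^2\le2\,\mathrm{KL}(\eta\|\tilde\eta)$, the bound (3), and Jensen's inequality.

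For (ii), the triangle inequality and $t>0$ force the four labels to be distinct. The scores of Lemma 12 make $\{i,j\},\{k,l\}$ a trap of depth $t$. For instance, $u_{ij}+g_j=-g_i\geq t+u_{ik}+g_k$. Take $f,\mu,\nu$ from Lemma 13.

Suppose without loss of generality that $\mu_i\geq\mu_j$. Under $\mu$, the expected cost of a label $c$ exceeds that of $i$ by
$$\mu_iu_{ic}+\mu_ju_{jc}-\mu_ju_{ij}=(\mu_i-\mu_j)u_{ic}+2\mu_j(i|j)_c\geq(i|j)_c,$$
because $u_{ic}\geq(i|j)_c$. In the same way, its excess cost under $\nu$ is at least $(k|l)_c$. ∎

## Appendix F. The Proofs of Propositions 8 and 9

We use the standard stability bound (Shalev-Shwartz and Ben-David, 2014, Corollary 13.8, whose proof holds in any Hilbert space). For a convex $L$-Lipschitz loss with penalty $\lambda\|f\|^2$, the expected risk of the empirical minimizer is at most the infimum of the penalized population risk plus $2L^2/(\lambda n)$.

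The gradient of $V_i$ is $w_{i\cdot}-e_i$, so we may take $L^2=2$ and $\lambda=\gamma_n/2$. Thus $\mathbb E\triangle R_{\hat f_n}\le\mathcal A(\gamma_n)+8/(n\gamma_n)$, and (3) gives the inequality in Proposition 8.

To see that $\mathcal A(\gamma)\to0$, enumerate $\mathbb Q^m$ and choose at each $\mathbf x$ the best of the first $N$ vectors. These bounded measurable functions have excess risk tending to zero, by dominated convergence. Universality lets us approximate each of them in $L^1$ by elements of $\mathcal H_K^m$, and the loss is Lipschitz. Theorems 6 and 7(i) complete the proof of Proposition 8.

In Proposition 9, sufficiency follows from Theorem 6 and Pinsker's inequality. For necessity, note that at every temperature there are $\mu,f$ with
$$\triangle R(\mu,f)\leq m\rho e^{-\delta_*/\rho},\qquad\|\mu-\tilde\eta(f)\|_1\geq\tfrac23.$$
If $\delta_*=0$, use Lemma 11 with $w=\frac12$. Otherwise use Lemma 13 with $t$ close to $\delta_*$. Here $|S|,|T|\le m-1$, and one of the two sets has $\tilde\eta$-mass at most $\frac12$.

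At temperature $\rho_n$, put $\tau_n=\min\{1,\epsilon_ne^{\delta_*/\rho_n}/(m\rho_n)\}$ and $\eta=\tau_n\mu+(1-\tau_n)\tilde\eta(f)$. Convexity gives $\triangle R(\eta,f)\leq\epsilon_n$, while $\|\eta-\tilde\eta(f)\|_1\geq\frac23\tau_n$. The supremum can therefore tend to zero only if $\tau_n\to0$. ∎

## References

N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.

P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 192, 2020.

P. Buneman. A note on the metric properties of trees. *Journal of Combinatorial Theory, Series B*, 17, 1974.

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28, 1975.

K. Gimpel and N. A. Smith. Softmax-margin CRFs: training log-linear models with cost functions. *NAACL*, 2010.

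M. Gromov. Hyperbolic groups. In *Essays in Group Theory*. Springer, 1987.

B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13, 1988.

T. Hazan and R. Urtasun. A primal-dual message-passing algorithm for approximated large scale structured prediction. *NIPS*, 2010.

E. Hopf. An inequality for positive linear integral operators. *Journal of Mathematics and Mechanics*, 12, 1963.

D. Huang, J. Huh, D. Soskin and B. Wang. Bounded ratios for Lorentzian matrices. arXiv:2510.25030, 2025.

A. Mao, M. Mohri and Y. Zhong. Structured prediction with stronger consistency guarantees. *NeurIPS*, 2023.

A. Mensch, M. Blondel and G. Peyré. Geometric losses for distributional learning. *ICML*, 2019.

A. Nowak-Vila, A. Rudi and F. Bach. On the consistency of max-margin losses. *AISTATS*, 2022.

P. Pletscher, C. S. Ong and J. M. Buhmann. Entropy and margin maximization for structured output learning. *ECML PKDD*, 2010.

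S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

Z. Zhang, G. Dai and M. I. Jordan. Coherence functions with applications in large-margin classification methods. arXiv:1204.2049, 2012.

Z. Zhang, M. I. Jordan, W.-J. Li and D.-Y. Yeung. Coherence functions for multicategory margin-based classification methods. *AISTATS*, 2009.
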